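\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title{Randomized LU Decomposition with Polynomial Growth\\ in Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized pivoting strategy for Gaussian elimination is presented whose growth factor is polynomial in the dimension, with high probability, for every input matrix. It uses only row and column interchanges. For any fixed $\varepsilon>0$, the pivots and the factors of an $n\times n$ matrix are computed in $\Oh(n^{\omega+\varepsilon})$ operations, where $\omega$ is the exponent of matrix multiplication. In comparison, complete pivoting takes cubic time and has a quasi-polynomial growth bound. With sparse random projections, the first $k$ steps cost $\nnz(A)+nk^{\omega-1+\varepsilon}$ operations up to logarithmic factors. After each number $t\le k$ of steps, the error is within a polynomial factor of the best error of rank $\lfloor t/8\rfloor$. The analysis bounds the probability of each set of pivots by its squared determinant, on all dyadic time scales at once.
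\end{abstract}

\section{Introduction}

The LU decomposition is used to solve linear systems and, when it is stopped early, to approximate a matrix by one of low rank. In both uses the rows and the columns have to be ordered so that the computed quantities stay moderate. Let $S_t$ be the Schur complement that remains after $t$ steps of elimination on $A$. The growth factor is the largest absolute entry of any $S_t$ divided by the largest absolute entry of $A$. Together with the size of the multipliers, it controls the backward error of the decomposition \cite{Wil}.

The growth factor of partial pivoting can be $2^{n-1}$. For complete pivoting, Wilkinson proved a bound of the form $n^{\Oh(\log n)}$ \cite{Wil}, and the constant in the exponent was improved in \cite{BEU}. A sketched variant with a bound of the same form is given in \cite{MG}. Shah and Urschel \cite{SU} showed that the worst-case growth of complete and rook pivoting is indeed quasi-polynomial, and that randomized partial pivoting can have nearly exponential growth even on an orthogonal matrix. They also showed that a row order with polynomial growth always exists. Polynomial bounds hold for random inputs \cite{SST,HT,Urs}. They also hold after multiplication by random orthogonal matrices \cite{DGR,Urs}, but then the factors are not those of a permutation of $A$.

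Randomized low-rank LU decompositions choose their pivots from a sketch \cite{SSAA}. Aizenbud, Shabat and Averbuch \cite{ASA} showed that with sparse projections such a decomposition can be computed in input sparsity time. Their analysis bounds the error at one prescribed rank. It does not bound the size of the triangular factors or the error of their truncations. Rank revealing LU decompositions \cite{Pan} also concern one rank. Randomly pivoted LU \cite{GW,DG} treats all ranks, but its bounds either contain a factor that is exponential in the number of steps or assume decaying singular values.

In this paper we show that polynomial growth can be obtained for every matrix at essentially the cost of multiplying two matrices. Let $A$ be of size $m\times n$ with $m\le n$, let $1\le k\le\rank A$, and let $0<\varepsilon\le1$. The algorithm finds permutations $P,Q$ and performs $k$ steps of Gaussian elimination on $PAQ$. This gives $PAQ=LDU+S_k$, where $L$ and $U$ are unit lower and upper trapezoidal and $D$ is diagonal. With probability $1-\Oh(n^{-2})$,
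\begin{equation}\label{eq:main}
\|L\|_2,\ \|U\|_2\le n^{C/\varepsilon},\qquad
\|S_t\|_2\le n^{C/\varepsilon}\,\sigma_{\lfloor t/8\rfloor+1}(A)\quad\text{for all }0\le t\le k,
\end{equation}
where $C$ is an absolute constant. The expected number of operations is
\begin{equation}\label{eq:cost}
\Oh\big((\nnz(A)+nk^{\omega-1+\varepsilon})\log^{C}n\big).
\end{equation}
For $k=m=n$ this is a full LU decomposition with polynomial growth in subcubic time. We know of no earlier pivoting strategy that guarantees polynomial growth within $\Oh(n^3)$ operations. The result is asymptotic. The constant $C$ given by the proof is very large, and the pivot search is analyzed in exact arithmetic.

The proof uses several known tools: volume sampling \cite{DRVW}, the averaging of Schur complements over squared minors \cite{ZO}, and ridge leverage scores \cite{CMM}. Our rule for choosing columns draws on the barrier proof of restricted invertibility \cite{SS} and on the idea of pruning a random sample by convex optimization \cite{Tro09}. The new ingredients are a bound on the probability of a pivot set that remains valid when other pivots are inserted along the way, and the use of this bound on all scales simultaneously.

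Section \ref{sec:prelim} collects facts on Schur complements, volume sampling, sparse projections and a determinant maximization problem. Section \ref{sec:main} describes the algorithm, proves \eqref{eq:main} and derives \eqref{eq:cost}.

\section{Preliminaries}\label{sec:prelim}

All matrices are real. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The $j$th largest singular value is $\sigma_j(\cdot)$, and it is zero when $j$ exceeds the rank. The integer $n\ge2$ is always the larger dimension of the original input, also when a smaller matrix is being processed. Constants in $\Oh(\cdot)$ are absolute.

We fix $\omega\in(2,3]$ such that matrices of order $d$ can be multiplied in $\Oh(d^\omega)$ operations. Inverses and determinants then have the same cost \cite{BH}. An operation is an arithmetic operation, a comparison, a square root, an exponential, a logarithm, or the drawing of a uniform or Gaussian number.

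\subsection{Schur Complements}

A \emph{pivot set} is a pair $Y=(I,J)$ of row and column sets of equal size $|Y|$. Inclusions and differences of pivot sets are taken componentwise. We write $S_Y=S_{I,J}$. If $S_Y$ is nonsingular, the \emph{step} that eliminates $Y$ has the \emph{pivot block} $S_Y$, the \emph{multipliers} $W,Z$ and the Schur complement $S/Y$, where
\begin{equation}\label{eq:step}
W=S_{:,J}S_Y^{-1},\qquad Z=S_Y^{-1}S_{I,:},\qquad S=WS_YZ+S/Y .
\end{equation}
Thus $S/Y$ has the size of $S$ and vanishes in the eliminated rows and columns. If $Y_0\subset Y$ and $S_{Y_0}$ is nonsingular, then $(S/Y_0)/(Y\setminus Y_0)=S/Y$ and
\begin{equation}\label{eq:det}
|\det S_Y|=|\det S_{Y_0}|\,|\det (S/Y_0)_{Y\setminus Y_0}| .
\end{equation}
Since $S-S/Y$ has rank $|Y|$,
\begin{equation}\label{eq:weyl}
\sigma_{j+|Y|}(S/Y)\le\sigma_j(S).
\end{equation}

For $\theta>0$ define
\[
K(S,\theta)=S^TS(S^TS+\theta^2\Id)^{-1},\qquad N(S,\theta)=\tr K(S,\theta),\qquad
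\Phi(S,\theta)=\log\det(\Id+\theta^{-2}S^TS).
\]
The number $N(S,\theta)=\sum_j\sigma_j^2/(\sigma_j^2+\theta^2)$ is a smoothed count of the singular values above $\theta$. It decreases in $\theta$, and $d\Phi/d\log\theta=-2N$. Hence, for $\lambda\ge1$,
\begin{equation}\label{eq:convex}
2N(S,\lambda\theta)\log\lambda\le\Phi(S,\theta)-\Phi(S,\lambda\theta)\le2N(S,\theta)\log\lambda .
\end{equation}
We also have $0\le\Phi(S,\theta)\le\|S\|_F^2/\theta^2$ and, by \eqref{eq:weyl},
\begin{equation}\label{eq:count}
N(S/Y,\theta)\le N(S,\theta)+|Y| .
\end{equation}

The next lemma explains why we bound probabilities by squared determinants. It is a form of the averaging argument of \cite{ZO}.

\begin{lemma}\label{lem:average}
Suppose that a random procedure either fails or returns a pivot set of size $u\ge1$, and that each $Y$ is returned with probability at most $\vartheta^{-2u}(\det S_Y)^2$. If $\bar N\ge\max\{N(S,\eta),u\}$, then
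\[
\E\,e^{\Phi(S/Y,\eta)}\le\Big(\frac{5\bar N\eta}{u\vartheta}\Big)^{2u}e^{\Phi(S,\eta)},
\]
where a failure contributes zero to the expectation.
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $e^{\Phi(S,\eta)}=\sum_{Y'}\eta^{-2|Y'|}(\det S_{Y'})^2$, where the sum is over all pivot sets, including the empty one. Apply this expansion to $S/Y$ and use \eqref{eq:det}. Each $Y'$ contains $\binom{|Y'|}{u}^2$ pivot sets of size $u$, so
\[
\E\,e^{\Phi(S/Y,\eta)}\le\Big(\frac\eta\vartheta\Big)^{2u}\sum_{Y'}\binom{|Y'|}{u}^2\eta^{-2|Y'|}(\det S_{Y'})^2
=\Big(\frac\eta\vartheta\Big)^{2u}e^{\Phi(S,\eta)}\,\E\binom{X}{u}^2 .
\]
Here $X$ is a sum of independent Bernoulli variables with means $\sigma_j^2/(\sigma_j^2+\eta^2)$. For $0<x\le1$ we have $\binom Xu\le x^{-u}(1+x)^X$ and $\E(1+x)^{2X}\le e^{3x\bar N}$. Take $x=u/\bar N$ and use $e^{3/2}<5$.
\end{proof}

\subsection{Volume Sampling}

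The following facts are standard \cite{DRVW,Pou}.

\begin{lemma}\label{lem:volume}
Let $X$ be a $d\times u$ matrix of rank $u$, where $d\le n$. In $\Oh(du^{\omega-1})$ expected operations one can draw a set $I$ of $u$ rows such that always $\|XX_{I,:}^{-1}\|_2\le2n$, and each $I$ has probability at most $2(\det X_{I,:})^2/\det(X^TX)$.
\end{lemma}

\begin{proof}
Draw $I$ with probability $(\det X_{I,:})^2/\det(X^TX)$. By Cramer's rule, each entry of $XX_{I,:}^{-1}$ outside the rows $I$ is a ratio $\pm\det X_{I',:}/\det X_{I,:}$, where $I'$ differs from $I$ by one exchange. Summing gives $\E\|XX_{I,:}^{-1}\|_F^2\le u+u(d-u)\le n^2$. Repeat until $\|XX_{I,:}^{-1}\|_F\le2n$. Each trial succeeds with probability at least $3/4$.

One trial samples the determinantal process with kernel $\Pi=X(X^TX)^{-1}X^T$. Given the outcome on a set $T$ of indices, the remaining indices form a determinantal process with kernel $\Pi-\Pi_{:,T}(\Pi_{T,T}-F)^{-1}\Pi_{T,:}$, where $F$ is the diagonal indicator of the rejected indices \cite{Pou}. By recursive halving, the outcome on $u$ indices is drawn in $\Oh(u^\omega)$ operations. The conditional kernels have the form $XCX^T$ with $C$ of order $u$, so the rows can be processed in $\lceil d/u\rceil$ groups at this cost each.
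\end{proof}

\subsection{Pivots from a Sparse Projection}

\begin{theorem}[Cohen \cite{Coh}]\label{thm:cohen}
For $u\le d\le n$ there is a random sparse sign matrix $\Psi$ with $\Oh(u\log n)$ rows and $d$ unit columns, each with $\Oh(\log n)$ nonzeros, that has the following property. For every $d\times u$ matrix $V$ with orthonormal columns, $\sigma_u(\Psi V)\ge1/2$ with probability at least $1-n^{-5}$.
\end{theorem}

Let $S$ have at most $n$ rows and columns, and let $1\le u\le\rank S$. A \emph{sketched step} of size $u$ is defined as follows. Form $\Omega=\Gamma\Psi$, where $\Gamma$ is a standard Gaussian matrix with $u$ rows. Choose the columns $J$ by applying Lemma \ref{lem:volume} to $(\Omega S)^T$, and then the rows $I$ by applying it to $S_{:,J}$. This is a variant of the sketch-and-pivot methods of \cite{HMT,SSAA,ASA,CK}, and its analysis follows the usual lines.

\begin{lemma}\label{lem:sketch}
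There is an absolute constant $c\ge1$ such that, with probability $1-\Oh(n^{-5})$, a sketched step is well defined and satisfies
\[
\sigma_u(S_Y)\ge n^{-c}\sigma_u(S),\qquad\|S/Y\|_2\le n^c\sigma_{u+1}(S),\qquad\|W\|_2\le2n,\qquad\|Z\|_2\le n^c .
\]
\end{lemma}

\begin{proof}
Let $V$ consist of $u$ leading left singular vectors of $S$. The smallest singular value of a standard Gaussian matrix of order $u$ is below $x$ with probability $\Oh(x\sqrt u)$ \cite{SST}, and $\E\|\Omega\|_F^2\le n^2$. Together with Theorem \ref{thm:cohen}, this shows that $\|(\Omega V)^{-1}\|_2\le2n^6$ and $\|\Omega\|_2\le n^4$ with probability $1-\Oh(n^{-5})$. Assume these two bounds.

Let $B=\Omega S$. Restricting $B$ to the leading right singular vectors gives $\sigma_u(B)\ge\sigma_u(S)/(2n^6)$. Let $T=B_{:,J}^{-1}B$, so that $\|T\|_2\le2n$. Since $B=\Omega WS_YT$ and $\|W\|_2\le2n$, the first bound follows.

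If $Bz=0$, then $\Omega VV^TSz=-\Omega(\Id-VV^T)Sz$. Hence $\|Sz\|_2\le(1+2n^{10})\sigma_{u+1}(S)\|z\|_2$. Since $B(\Id-\Id_{:,J}T)=0$, the matrix $F=S-S_{:,J}T$ has norm at most $n^{\Oh(1)}\sigma_{u+1}(S)$. The remaining bounds follow from $S/Y=F-WF_{I,:}$ and $Z=T+S_Y^{-1}F_{I,:}$.
\end{proof}

We say that a sketched step \emph{fails} if the conclusion of Lemma \ref{lem:sketch} does not hold. If the step is not well defined, the computation is abandoned.

\subsection{A Determinant Maximization Problem}

\begin{lemma}\label{lem:solver}
Let $H\succ0$ be of order $d$, let $a_1,\dots,a_d\ge1$ have sum $w$, and let $0<\alpha\le1/2$. Consider
\[
f(x)=\sum_ja_j\log x_j+\log\det(H-\diag x),\qquad x>0,\quad\diag x\prec H .
\]
A feasible $x$ with $f(x)\ge\max f-4\alpha w$ can be computed in $d^\omega(\alpha^{-1}\log(2w))^{\Oh(1)}$ operations.
\end{lemma}

\begin{proof}
Put $x_j=e^{y_j}$, $X=\diag x$ and $T=T(y)=X^{1/2}H^{-1}X^{1/2}$. The point is feasible exactly when $\|T\|_2<1$, and then
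\[
\log\det H-f=-a^Ty+\sum_{p\ge1}\tr(T^p)/p .
\]
At the maximizer $y^*$ we have $a_j=(T(\Id-T)^{-1})_{jj}$. Summing over $j$ gives $\sum_{p\ge1}\tr T^p=w$, and so $\|(\Id-T)^{-1}\|_2\le1+w$. It follows that $1/(1+w)\le T_{jj}\le1$. Since $T_{jj}=e^{y_j}(H^{-1})_{jj}$, the point $y^*$ lies in a known cube of side $\lambda=\log(1+w)$.

Choose an integer $q=\Oh(\alpha^{-2}\lambda)$ with $e^{\alpha q}\ge\max\{5qw\lambda,\alpha^{-2}\}$. Define
\[
F(y)=\sum_{p=1}^q\tr(T^p)/p,\qquad\Delta(y)=F(y)-F(y^*)-a^T(y-y^*).
\]
The gradient of $\Delta$ has entries $\sum_{p\le q}(T^p)_{jj}-a_j$, so it costs $q$ matrix products. With $B(y)=H^{-1/2}X^{1/2}$ and Schatten norms, $\tr T^p=\|B(y)\|_{S_{2p}}^{2p}$. H\"older's inequality gives
\[
\|B(\tfrac{y+y'}2)\|_{S_{2p}}^2=\|B(y)B(y')^T\|_{S_p}\le\|B(y)\|_{S_{2p}}\|B(y')\|_{S_{2p}},
\]
so $F$ is convex. The second derivative of $\tr T^p$ in a direction $z$ is a sum of $p^2$ terms of the form $\tr(\diag(z)T^{l}\diag(z)T^{p-l})$, each at most $\|z\|_\infty^2\tr T^p$. Hence the second derivative of $F$ is at most $q^2\|z\|_\infty^2F$. Similarly, $F(y+z)\le e^{q\|z\|_\infty}F(y)$.

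We run the Frank--Wolfe method \cite{FW} on the cube. Start at its lowest corner. There $\tr T\le w/(1+w)$, so $F\le\lambda$ and $\Delta\le2w\lambda$. In each iteration, replace $y$ by $y^+=y+\rho(z-y)$, where $z$ is a corner that minimizes $z^T\nabla\Delta(y)$ and $\rho=\alpha/(14q^2\lambda^3)$. If $\Delta(y)\le2w\lambda$, then $F(y)\le3w\lambda+w\le5w\lambda$. Convexity and Taylor's formula then give
\[
\Delta(y^+)\le(1-\rho)\Delta(y)+7\rho^2q^2\lambda^3w=(1-\rho)\Delta(y)+\rho\alpha w/2 .
\]
So the bound $\Delta\le2w\lambda$ is maintained, and $\Delta\le\alpha w$ after $\lceil\rho^{-1}\log(4\lambda/\alpha)\rceil$ iterations.

At the last iterate $\|T\|_2^q\le qF\le5qw\lambda$, so $\|T\|_2\le e^\alpha$. Subtract $2\alpha$ from every coordinate of $y$. This increases $\Delta$ by at most $2\alpha w$ and makes $\|T\|_2\le e^{-\alpha}$. The omitted terms $p>q$ of the series then sum to at most $de^{-\alpha q}/\alpha\le\alpha w$.
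\end{proof}

\section{Multiscale Randomized LU}\label{sec:main}

The idea behind the algorithm is easiest to see for an orthogonal matrix. With a fixed column order, randomized partial pivoting can fail badly on such a matrix \cite{SU}. With a random column order, its pivot sets have an exact distribution.

\begin{theorem}\label{thm:orth}
Let $A$ be an orthogonal matrix of order $n$. At each step choose a remaining column uniformly at random. Then choose the pivot in this column with probability proportional to its square. The first $t$ pivots form the set $Y$ with probability $(\det A_Y)^2/\binom nt$. Consequently $\E\|S_t\|_F^2\le(t+1)(n-t)$.
\end{theorem}

\begin{proof}
We use induction on $t$. Let $Y=(I,J)$ have size $t+1$ and let $A_Y$ be nonsingular, since otherwise $Y$ cannot occur. For $i\in I$ let $z$ span the kernel of $A_{I\setminus i,J}$. For $Y_0=(I\setminus i,J\setminus j)$, the block $A_{Y_0}$ is nonsingular exactly when $z_j\ne0$. In that case column $j$ of $A/Y_0$ is $A_{:,J}z/z_j$. By \eqref{eq:det}, the probability of reaching $Y$ with last pivot $(i,j)$ is
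\[
\frac{(\det A_Y)^2}{\binom nt(n-t)}\cdot\frac{z_j^2}{\|A_{:,J}z\|_2^2}.
\]
The last factor sums to one over $j$, because $A$ is orthogonal. Summing over the $t+1$ values of $i$ proves the formula. By \eqref{eq:det} again,
\[
\E\|S_t\|_F^2\le\frac{(t+1)^2}{\binom nt}\sum_{|Y|=t+1}(\det A_Y)^2=(t+1)(n-t).\qedhere
\]
\end{proof}

For a general matrix we aim at an upper bound of the same kind, and we allow the loss of a constant factor per pivot. By Lemma \ref{lem:average}, such a bound for $h$ consecutive pivots controls all but $\Oh(h)$ singular values. The remaining ones are treated in the same way on shorter time scales. The difficulty is that the shorter scales insert columns of their own, which may be almost dependent on the columns chosen so far.

\subsection{Choosing the Columns}

In the proof above, orthogonality was used to bound the sum over the last column $j$. The next lemma replaces it by a diagonal matrix that lies below the Gram matrix. It is essential that this diagonal matrix depends only on the \emph{set} of chosen columns, and that nothing but independence is assumed about the earlier columns. Throughout, $R=2^{15}$.

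\begin{lemma}\label{lem:select}
Let $0\preceq K\preceq\Id$ be of order $d\le n$, let $1\le u\le s\le h$ be integers, and assume that $r=\tr K\ge Rh$. Call $J$ independent if $K_{J,J}\succ0$. Every independent $J$ can be assigned positive weights $\nu_j(J)$, $j\in J$, which depend only on $K$ and $J$ and satisfy
\begin{equation}\label{eq:minorant}
\diag\nu(J)\preceq K_{J,J},
\end{equation}
so that the following holds. Given any independent $J$ with $|J|\le h$, one can draw a set $J'$ of $u$ further indices such that $J\cup J'$ is independent and
\begin{enumerate}
\item each $J'$ has probability at most $2e^{4s}(2s/r)^u\prod_{j\in J'}\nu_j(J\cup J')$;
\item $z^TKz\ge\|z_{J'}\|_2^2/(4n)$ for every vector $z$ supported on $J\cup J'$.
\end{enumerate}
The expected number of operations is $d^\omega(2(h/s)\log n)^{\Oh(1)}$.
\end{lemma}

\begin{proof}
For $K_{jj}>0$ let $b_j=K^{1/2}e_j/\sqrt{K_{jj}}$. These are unit vectors. For a list $T$ of indices, possibly with repetitions, let $G_T$ be the Gram matrix of the corresponding vectors. For an independent $J$ define
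\[
v(J)=\max\Big\{\sum_{j\in J}\log x_j+\log\det(G_J-\diag x):\ x>0,\ \diag x\prec G_J\Big\},\qquad v(\emptyset)=0 .
\]
Let $x(J)$ be the unique maximizer and put $\nu_j(J)=K_{jj}x_j(J)$. Then \eqref{eq:minorant} holds.

We repeatedly use the Hadamard--Fischer inequality: the determinant of a positive definite matrix is at most a principal minor times the product of the remaining diagonal entries. Applied at $x(J\cup J')$, it gives
\begin{equation}\label{eq:increment}
\sum_{j\in J'}\log x_j(J\cup J')\ge v(J\cup J')-v(J).
\end{equation}
We therefore look, inside a random sample, for columns that do not decrease $v$ by much.

\emph{The procedure.} Set
\[
\gamma=1-\log2,\qquad\delta=\frac s{100},\qquad\beta=\frac\delta{12h},\qquad\Lambda=8(2+\log n),\qquad B=2+\frac{2\Lambda}\beta .
\]
Draw a list $T$ of $2s$ independent indices with probabilities $K_{jj}/r$. Let $G$ be the Gram matrix of the list $J$ followed by $T$, and assign a separate variable $x_j$ to every position in this list. On the set where $\diag x\prec G$ and $x_j>0$ for $j\in J$, define
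\[
f_0(x)=\sum_{j\in J}\log x_j+2\sum_{j\in T}x_j+\log\det(G-\diag x).
\]
The variables of $T$ may be negative, and all variables are less than one. Let $f$ be obtained from $f_0$ by replacing each term $2x_j$ by $2B\log(1+x_j/B)$, for $x_j>-B$. Then $f\le f_0$.

After shifting the variables of $T$ by $B$, the function $f$ has, up to a constant, the form in Lemma \ref{lem:solver}. The matrix $H$ is $G$ with $B$ added to the diagonal in the positions $T$, and it is positive definite. The weights sum to at most $h+4Bs$, and $B=\Oh((h/s)\log n)$. Within the stated cost we can therefore compute $\hat x$ with $f(\hat x)\ge\max f-\delta$, and likewise a number $\hat v\in[v(J)-\delta,v(J)]$. Accept the sample if
\[
f(\hat x)\ge\hat v+2\gamma s-7\delta\qquad\text{and}\qquad K_{jj}\ge1/n\ \text{ for all }j\in T .
\]
Otherwise draw a new sample. On acceptance, let $J'$ consist of the first $u$ members of $T$ with $\hat x_j>1/4$.

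\emph{An accepted sample is good.} Let $\chi(x)=\gamma-2x-\log(1-x)$ for $x<1$. This function is convex and has its minimum $0$ at $x=1/2$. It satisfies $\chi(x)>0.09$ for $x\le1/4$, and $\chi(x)\ge|x|$ for $x\le0$. By the Hadamard--Fischer inequality, every feasible $x$ satisfies
\begin{equation}\label{eq:chi}
f_0(x)\le v(J)+2\gamma s-\sum_{j\in T}\chi(x_j).
\end{equation}
On acceptance, $f_0(\hat x)\ge v(J)+2\gamma s-8\delta$. So $\sum_{j\in T}\chi(\hat x_j)\le0.08s$, and more than $s$ members of $T$ have $\hat x_j>1/4$. Thus $J'$ is well defined.

The matrix $G_{J\cup J'}$ dominates the positive diagonal matrix with entries $\hat x_j$. Hence the indices are distinct, $J\cup J'$ is independent, and assertion 2 holds. Splitting off the positions $T\setminus J'$ from the determinant gives
\[
f_0(\hat x)\le v(J\cup J')+\sum_{j\in J'}(2\hat x_j-\log\hat x_j)+\gamma(2s-u).
\]
Therefore $v(J\cup J')\ge v(J)-8\delta-(2+\log4)s\ge v(J)-4s$. By \eqref{eq:increment}, every possible output satisfies
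\[
\prod_{j\in J'}K_{jj}\le e^{4s}\prod_{j\in J'}\nu_j(J\cup J').
\]
A fixed $J'$ is contained in one sample with probability at most $(2s/r)^u\prod_{j\in J'}K_{jj}$. Assertion 1 and the cost bound follow once we show that a sample is accepted with probability at least $1/2$.

\emph{The maximum of $f_0$ is usually large.} Reveal $T$ one index at a time. Let $v_l$ be the maximum of $f_0$ when only the first $l$ sampled indices are present, so that $v_0=v(J)$. The maximum is attained, because $f_0$ tends to $-\infty$ at the boundary and at infinity. Let $x$ be the maximizer, $G_l$ the current Gram matrix, and $H_l=G_l-\diag x$. Stationarity in the direction $x$ gives
\[
\tr(H_l^{-1}\diag x)=|J|+2\sum_{j\text{ sampled}}x_j\le h+4s,\qquad\text{so}\qquad\tr(H_l^{-1}G_l)\le2h+6s\le8h .
\]
Let $y$ be the vector of inner products of the next sampled vector $b$ with the present vectors, and put $\xi=y^TH_l^{-1}y$. Since $\E\,bb^T=K/r\preceq\Id/r$, we have $\E\,yy^T\preceq G_l/r$. Hence $\E\,\xi\le8h/r$.

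Give the new variable the value $1/2-\xi$. The new point is feasible and the determinant is multiplied by $1/2$, so $v_{l+1}\ge v_l+\gamma-2\xi$. The quantity $v(J)+2\gamma s-v_{2s}$ is nonnegative by \eqref{eq:chi}, and its mean is at most $32s/R$. By Markov's inequality it exceeds $\delta$ with probability less than $1/8$.

Two more events have to be excluded. The matrix Chernoff bound \cite[Theorem 5.1.1]{Tro15} states that $\E\|\sum_lX_l\|_2\le(e-1)\|\sum_l\E X_l\|_2+\log d$ for independent matrices $0\preceq X_l\preceq\Id$ of order $d$. It gives $\E\|G_T\|_2\le2+\log n$, so $\|G_T\|_2>\Lambda$ with probability at most $1/8$. Also, some sampled index has $K_{jj}<1/n$ with probability at most $2s/r<1/8$. It remains to show that the sample is accepted outside these three events.

\emph{From $f_0$ to $f$.} Let $x$ maximize $f_0$, so that $f_0(x)\ge v(J)+2\gamma s-\delta$. By \eqref{eq:chi}, the absolute values of the negative $x_j$ sum to at most $\delta$. Let $F$ be the set of positions with $x_j<-B/2$. Then $B|F|\le2\delta$. Put $x'_j=-B/2$ on $F$ and $x'_j=(1-\beta)x_j$ elsewhere. The inequality $\|y+z\|_2^2\ge(1-\beta)\|y\|_2^2-\beta^{-1}\|z\|_2^2$ gives
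\[
G-\diag x'\succeq(1-\beta)(G-\diag x)_{F^c,F^c}\oplus(B/2-\Lambda/\beta)\Id ,
\]
and $B/2-\Lambda/\beta=1$. So $x'$ is feasible.

We compare $f_0(x')$ with $f_0(x)$. Deleting the positions $F$ does not decrease $f_0(x)$, because $2x_j+\log(1-x_j)\le0$ there. The factors $1-\beta$ cost at most $4\beta h+8\beta s\le\delta$. The values $-B/2$ cost $B|F|\le2\delta$. Hence $f_0(x')\ge f_0(x)-3\delta$.

Finally, $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, and so
\[
f_0(x')-f(x')\le\frac2B\sum_{j\in T}(x'_j)^2\le\delta+\frac{4s}B\le2\delta .
\]
Thus $\max f\ge v(J)+2\gamma s-6\delta$, and the sample is accepted.
\end{proof}

We now define the second type of step. Its data are a matrix $S$ of order $d\le n$, integers $1\le u\le s\le h$, a number $\theta$ with $N(S,\theta)\ge Rh$, and a pivot set $Y_0=(I_0,J_0)$ of size at most $h-u$ that has already been eliminated from $S$. A \emph{balanced step} of size $u$ chooses the columns $J'$ by Lemma \ref{lem:select}, applied to $K=K(S,\theta)$ and $J_0$. It then chooses the rows by Lemma \ref{lem:volume}, applied to $(S/Y_0)_{:,J'}$. The set $J_0$ is independent, since $K$ and $S$ have the same kernel.

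\begin{lemma}\label{lem:balanced}
The smallest singular value of the pivot block of a balanced step is at least $\theta/(4n^{3/2})$. Let $p(Y_0,Y)$ be the probability that the step extends $Y_0$ to $Y$. Then for every $Y$ with $u\le|Y|\le h$,
\[
\sum_{Y_0}(\det S_{Y_0})^2\,p(Y_0,Y)\le4e^{5s}\,\theta^{-2u}(\det S_Y)^2,
\]
where the sum is over all $Y_0\subset Y$ of size $|Y|-u$ with $S_{Y_0}$ nonsingular.
\end{lemma}

\begin{proof}
For every $y$ we have $(S/Y_0)_{:,J'}y=Sz$, where $z$ is supported on $J_0\cup J'$ and $z_{J'}=y$. Since $S^TS\succeq\theta^2K$, assertion 2 of Lemma \ref{lem:select} gives $\|Sz\|_2\ge\theta\|y\|_2/(2\sqrt n)$. So the chosen columns have rank $u$, and the choice of rows loses at most a further factor $2n$.

For the second claim we may assume that $S_Y$ is nonsingular. Write $Y=(I,J)$ and fix $I_0\subset I$. Let the $u$ columns of $V$ be a basis for the kernel of $S_{I_0,J}$. If $J_0=J\setminus J'$ and $S_{Y_0}$ is nonsingular, then $V_{J',:}$ is nonsingular and
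\[
(S/Y_0)_{:,J'}=S_{:,J}V\,V_{J',:}^{-1}.
\]
By Lemma \ref{lem:volume}, Lemma \ref{lem:select} and \eqref{eq:det},
\[
(\det S_{Y_0})^2p(Y_0,Y)\le4e^{4s}\Big(\frac{2s}r\Big)^u(\det S_Y)^2\;
\frac{(\det V_{J',:})^2\prod_{j\in J'}\nu_j(J)}{\det(V^TS_{:,J}^TS_{:,J}V)},
\]
where $r=N(S,\theta)$. Neither $V$ nor $\nu(J)$ depends on $J'$. By the Cauchy--Binet formula and \eqref{eq:minorant}, the sum of the last numerator over $J'$ is
\[
\det(V^T\diag\nu(J)\,V)\le\det(V^TK_{J,J}V)\le\theta^{-2u}\det(V^TS_{:,J}^TS_{:,J}V).
\]
There are at most $h^u/u!$ choices of $I_0$, and $(2sh/r)^u/u!\le e^{2sh/r}\le e^s$.
\end{proof}

\subsection{Block Elimination}

In this subsection $A$ is a nonsingular matrix of order $d\le n$, and $1\le s<d$ is a block size. Time is measured by the number of eliminated pivots, and $S_t$ is the Schur complement at time $t$.

Let $h_i=2^is$, and let $\ell$ be the least integer with $h_\ell\ge d$. An \emph{interval of level $i$}, $0\le i\le\ell$, is a time interval $[a,a+h_i]$ with $a$ a multiple of $h_i$. The intervals of level $0$ are called \emph{rounds}. The thresholds are
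\[
g_i=g+2^{-i/2}\log n,\qquad\theta_\ell=\|A\|_F,\qquad\theta_i=e^{g_i}\theta_{i+1}\quad(i<\ell),\qquad\tau=n^{c+1}\theta_0 .
\]
Here $c$ is the constant of Lemma \ref{lem:sketch}, and $g\ge\log16$ is an absolute constant that is fixed in the proof of Theorem \ref{thm:block}. Since $\sum_{i<\ell}g_i=\Oh(\log n)$, all thresholds lie between $\|A\|_2$ and $n^{\Oh(1)}\|A\|_2$.

\begin{algo}[Block elimination]\label{alg:block}\leavevmode

\noindent\textbf{Input:} A nonsingular matrix $A$ of order $d$; a block size $s<d$.

\noindent\textbf{Output:} A sequence of steps, each of size at most $s$, that eliminates all of $A$.

\noindent For $t=0,s,2s,\dots$, as long as $d-t>s$, perform the round $[t,t+s]$ as follows.
\begin{enumerate}
\item For each level $i$ such that $h_i$ divides $t$, declare $[t,t+h_i]$ \emph{active} if $N(S_t,\theta_i)\ge Rh_i$. Declare the round itself active also if $\sigma_s(S_t)\ge\tau$.
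\item Let $p=\min\{s,\#\{j:\sigma_j(S_t)\ge\tau\}\}$. If $p>0$, perform a sketched step of size $p$.
\item If $p<s$ and the round lies in an active interval, let $[a,a+h_i]$ be the shortest such interval. Perform a balanced step of size $s-p$ with $S=S_a$, $\theta=\theta_i$ and $h=h_i$, where $Y_0$ consists of all pivots eliminated since time $a$.
\item If $p<s$ and the round lies in no active interval, perform a sketched step of size $s-p$.
\end{enumerate}
The remaining rows and columns form the last step.
\end{algo}

A round that is active because $\sigma_s(S_t)\ge\tau$ has $p=s$. So the condition $N(S_a,\theta_i)\ge Rh_i$ holds whenever line 3 is executed. This condition also implies that at least $Rh_i$ pivots remain at time $a$. Hence all rounds of an active interval are performed.

\begin{lemma}\label{lem:interval}
Condition on the run up to time $a$, and suppose that $[a,a+h_i]$ is active. For every $Y$, the probability that no sketched step fails in this interval and that its pivots form the set $Y$ is at most
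\[
(e^4/\theta_i)^{2h_i}\,(\det(S_a)_Y)^2 .
\]
\end{lemma}

\begin{proof}
We use induction on $i$. Write $S=S_a$ and $\theta=\theta_i$. Divide the interval into \emph{moves}. A move is either a maximal active subinterval of level less than $i$, or a round that lies in no such subinterval. The type and the length of a move are known when it starts.

Let $\pi_t(Y)$ be the probability that a move ends at time $a+t$, that no sketched step has failed since time $a$, and that the pivots since time $a$ form $Y$. Put $\pi_0(\emptyset)=1$. We show by induction on $t\le h_i$ that
\begin{equation}\label{eq:pi}
\pi_t(Y)\le(e^4/\theta)^{2t}(\det S_Y)^2 .
\end{equation}

Suppose first that the last move is an active interval of level $j<i$. Its pivots can be chosen inside $Y$ in at most $\binom t{h_j}^2\le(e\,2^{i-j})^{2h_j}$ ways. Apply \eqref{eq:pi} to the earlier pivots and the lemma at level $j$ to the last move, and combine the determinants by \eqref{eq:det}. The contribution of this case is at most the right side of \eqref{eq:pi} times
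\[
(e\,2^{i-j}\theta_i/\theta_j)^{2h_j}\le(e\,8^{j-i})^2 .
\]
The sum of these factors over $j<i$ is at most $e^2/63<1/2$.

Now suppose that the last move is a round of the second kind, and fix the value $p$ in line 2. A successful sketched step in line 2 has a pivot block whose singular values are at least $n^{-c}\tau\ge n\theta$. Given the set $Y_0$ of pivots after line 2, there are at most $n^{2p}$ choices for this block. By \eqref{eq:pi} and \eqref{eq:det}, the probability of reaching $Y_0$ in this way is at most
\[
n^{2p}(e^4/\theta)^{2(t-s)}(n\theta)^{-2p}(\det S_{Y_0})^2=e^{8(t-s)}\theta^{-2|Y_0|}(\det S_{Y_0})^2 .
\]
If $p=s$, the round ends here. If $p<s$, the shortest active interval containing the round is $[a,a+h_i]$, so Lemma \ref{lem:balanced} applies with the present $S$ and $\theta$. In both cases the contribution to $\pi_t(Y)$ is at most $4e^{5s}e^{8(t-s)}\theta^{-2t}(\det S_Y)^2$. Summing over the $s+1$ values of $p$ gives the right side of \eqref{eq:pi} times $4(s+1)e^{-3s}<1/2$.

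This proves \eqref{eq:pi}. The case $t=h_i$ is the lemma.
\end{proof}

The constant $e^4$ in Lemma \ref{lem:interval} does not depend on the level. For this reason the $\Oh(\log n)$ levels together lose only a polynomial factor.

\begin{theorem}\label{thm:block}
With probability $1-\Oh(n^{-3})$, all multipliers in Algorithm \ref{alg:block} have norm at most $n^{\Oh(1)}$, and all pivot blocks have norm at most $n^{\Oh(1)}\|A\|_2$.
\end{theorem}

\begin{proof}
In the first three parts of the proof, all times are endpoints of performed rounds. Call a round \emph{$i$-free} if it lies in no active interval of level at most $i$. Call a time $a$ \emph{$i$-free} if $a=0$ or if an $i$-free round ends at $a$.

\emph{The potential at a free time.} We claim that if $a$ is $i$-free and no sketched step has failed, then
\begin{equation}\label{eq:free}
\Phi(S_a,\theta_i)\le C_1h_ig_i ,
\end{equation}
where $C_1$ depends only on $R$ and $c$, and not on $g$. Note that $h_{j+1}g_{j+1}\ge\sqrt2\,h_jg_j$ and $h_0g_0\ge s\log n$. For $a=0$ the claim holds because $\Phi(A,\theta_i)\le1$.

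Let $a>0$. The round that ends at $a$ is not active, so it has $p<s$. After line 2 the Schur complement therefore has norm at most $n^c\tau$. The second step of the round multiplies the norm by at most $1+\|W\|_2\le3n$. So $\|S_a\|_F\le n^{2c+5}\theta_0$, and $\Phi(S_a,n^{2c+5}\theta_0)\le1$. For $j\le i$, the interval of level $j$ that contains the round is not active. By \eqref{eq:count}, $N(S_a,\theta_j)\le(R+1)h_j$. Repeated use of \eqref{eq:convex} now gives
\[
\Phi(S_a,\theta_i)\le1+2(R+1)\Big((2c+5)s\log n+\sum_{j=1}^ih_jg_{j-1}\Big).
\]
The terms $h_jg_{j-1}=2h_{j-1}g_{j-1}$ grow geometrically, and \eqref{eq:free} follows.

We now fix the remaining constants:
\[
M=2C_1+14,\qquad\kappa=5e^4M,\qquad g=4\log\kappa,\qquad\eta_i=\theta_i/\kappa .
\]

\emph{The potential between free times.} Fix $i$ and $a$, and condition on a run up to time $a$ for which $a$ is $i$-free. Until the next $i$-free round, time is partitioned into maximal active intervals of level at most $i$. Each of them is known when it starts. Follow $e^{\Phi(S_t,\eta_i)}$ along their endpoints $t$. Stop when no further such interval begins, or when $N(S_t,\eta_i)>Mh_i$. Set the value to zero if a sketched step fails.

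By Lemmas \ref{lem:interval} and \ref{lem:average}, an interval of level $j\le i$ multiplies this value, in conditional expectation, by at most
\[
\Big(\frac{5Mh_i\,e^4\eta_i}{h_j\theta_j}\Big)^{2h_j}=\Big(\frac{h_i\theta_i}{h_j\theta_j}\Big)^{2h_j}\le1 .
\]
So the process is a nonnegative supermartingale. The probability that it ever exceeds $n^5$ times its initial value is at most $n^{-5}$. There are $\Oh(n\log n)$ pairs $(i,a)$ and at most $n$ sketched steps. Hence, with probability $1-\Oh(n^{-3})$, none of these processes exceeds this bound and no sketched step fails. We assume this from now on.

\emph{Descent through the levels.} We prove by downward induction on $i$ that
\begin{align}
N(S_t,\eta_i)&\le Mh_i&&\text{for all }t,\label{eq:indN}\\
\Phi(S_t,\eta_i)&\le(M-2)h_ig_i&&\text{for all }t\text{ divisible by }h_i.\label{eq:indPhi}
\end{align}
For $i=\ell$, \eqref{eq:indN} holds because $N\le d\le h_\ell$.

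Assume \eqref{eq:indN} at level $i$. Let $t$ be divisible by $h_i$, and let $a\le t$ be the last $i$-free time. No interval of level at most $i$ has $t$ in its interior. So the process started at $a$ reaches $t$, since \eqref{eq:indN} prevents it from stopping earlier. By \eqref{eq:convex}, \eqref{eq:free} and \eqref{eq:indN},
\[
\Phi(S_t,\eta_i)\le\Phi(S_a,\eta_i)+5\log n\le C_1h_ig_i+2Mh_i\log\kappa+5\log n\le(C_1+M/2+5)h_ig_i .
\]
This is \eqref{eq:indPhi}. If $i\ge1$, then for the same $t$ the left inequality in \eqref{eq:convex} gives
\[
N(S_t,\eta_{i-1})\le\frac{\Phi(S_t,\eta_i)}{2g_{i-1}}\le(M-2)h_{i-1}.
\]
Any other time follows a multiple of $h_i$ by fewer than $2h_{i-1}$ pivots. So \eqref{eq:count} gives \eqref{eq:indN} at level $i-1$.

\emph{The norms.} At level $0$, \eqref{eq:indPhi} implies $\sigma_s(S_t)\le\eta_0e^{Mg_0/2}\le n^{\Oh(1)}\|A\|_2$ at the start of every round. After line 2, the Schur complement has norm at most
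\[
n^c\sigma_{p+1}(S_t)\le n^c\max\{\tau,\sigma_s(S_t)\}.
\]
The second step of the round multiplies this by at most $3n$. So every Schur complement between two steps, and hence every pivot block, has norm at most $n^{\Oh(1)}\|A\|_2$.

We always have $\|W\|_2\le2n$. For a sketched step, $\|Z\|_2\le n^c$. For a balanced step, the inverse of the pivot block has norm at most $4n^{3/2}/\|A\|_2$ by Lemma \ref{lem:balanced}, and so $\|Z\|_2\le n^{\Oh(1)}$. The multipliers of the last step have norm one.
\end{proof}

\subsection{The Decomposition}

It remains to order the pivots inside each block. Suppose that the pivot block in \eqref{eq:step} has been ordered and factored as $S_Y=L'D'U'$. Then
\begin{equation}\label{eq:refine}
S=(WL')D'(U'Z)+S/Y .
\end{equation}
Eliminating these pivots from $S$ one at a time produces the columns $WL'$ of the lower factor, the pivots $D'$, and the rows $U'Z$ of the upper factor. The intermediate Schur complements are obtained from the right side of \eqref{eq:refine} by replacing leading entries of $D'$ by zero. In particular, different blocks can be ordered independently of each other.

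Below, $C_2\ge1$ is the absolute constant from Section \ref{sec:complexity}.

\begin{algo}[Multiscale randomized LU decomposition]\label{alg:main}\leavevmode

\noindent\textbf{Input:} A matrix $A$ of size $m\times n$, $m\le n$; an integer $1\le k\le\rank A$; a number $0<\varepsilon\le1$.

\noindent\textbf{Output:} Permutations $P,Q$ and the factors $L,D,U$ of $k$ steps of elimination on $PAQ$.
\begin{enumerate}
\item Let $t_0=0$ and $t_j=\min\{4^{j-1},k\}$ for $j\ge1$. Starting from $A$, perform sketched steps of sizes $t_1-t_0,\,t_2-t_1,\dots$ until $k$ pivots are eliminated.
\item Let $b=\lceil k^{\varepsilon/C_2}\rceil$. To every pivot block of order $d\ge2$ apply Algorithm \ref{alg:block} with $s=\lceil d/b\rceil$. Treat the resulting pivot blocks in the same way, until all blocks have order one.
\item Assemble $P,Q,L,D,U$ by \eqref{eq:refine}.
\end{enumerate}
\end{algo}

\begin{theorem}[Correctness of the algorithm]\label{thm:main}
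There is an absolute constant $C$ such that, for every input, the output of Algorithm \ref{alg:main} satisfies, with probability $1-\Oh(n^{-2})$,
\[
\|L\|_2,\ \|U\|_2\le n^{C/\varepsilon},\qquad
\|S_t\|_2\le n^{C/\varepsilon}\sigma_{\lfloor t/8\rfloor+1}(A)\quad(0\le t\le k).
\]
In particular, the growth factor is at most $n^{1+C/\varepsilon}$. The expected number of operations is given by \eqref{eq:cost}.
\end{theorem}

\begin{proof}
Every call of Algorithm \ref{alg:block} splits a block into at least two blocks, so there are fewer than $k$ calls. With probability $1-\Oh(n^{-2})$, the conclusion of Theorem \ref{thm:block} holds in all of them and no step in line 1 fails. We assume this.

After $j$ levels of recursion the blocks have order at most $\lceil k/b^j\rceil$. So there are at most $\lceil C_2/\varepsilon\rceil$ levels. One call writes its input, up to permutations, as a product of a block lower triangular, a block diagonal and a block upper triangular matrix. By Theorem \ref{thm:block}, the outer factors have norm at most $n^{\Oh(1)}$, and the norm of the middle factor is at most $n^{\Oh(1)}$ times that of the input. Multiplying over the levels, every pivot block $B$ of line 1 is factored, up to permutations, as $L'D'U'$ with
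\[
\|L'\|_2,\ \|U'\|_2\le n^{\Oh(1/\varepsilon)},\qquad\|D'\|_2\le n^{\Oh(1/\varepsilon)}\|B\|_2 .
\]
By Lemma \ref{lem:sketch} and \eqref{eq:refine}, the bounds on $L$ and $U$ follow, and also
\begin{equation}\label{eq:inside}
\|S_t\|_2\le n^{\Oh(1/\varepsilon)}\|S_{t_j}\|_2\qquad\text{for }t_j\le t\le t_{j+1}.
\end{equation}

For $t\le4$, at most two applications of \eqref{eq:inside} give $\|S_t\|_2\le n^{\Oh(1/\varepsilon)}\sigma_1(A)$. For $t>4$, choose $j$ with $t_j<t\le t_{j+1}$. Then $t_j=4t_{j-1}\ge4$. By Lemma \ref{lem:sketch} and \eqref{eq:weyl},
\[
\|S_{t_j}\|_2\le n^c\sigma_{3t_{j-1}+1}(S_{t_{j-1}})\le n^c\sigma_{2t_{j-1}+1}(A).
\]
Since $t\le16t_{j-1}$, the bound on $S_t$ follows from \eqref{eq:inside}. The operations are counted below.
\end{proof}

\subsection{Algorithm Complexity}\label{sec:complexity}

All bounds are in expectation.
\begin{enumerate}
\item Line 1 of Algorithm \ref{alg:main} consists of $\Oh(\log n)$ sketched steps. The Schur complement $S=A-A_{:,J}A_Y^{-1}A_{I,:}$ is never formed. The product $\Psi A$ takes $\Oh((\nnz(A)+nk)\log n)$ operations. The matrix $\Omega S$, the chosen rows and columns of $S$, the two volume samples and the multipliers take $\Oh(nk^{\omega-1}\log n)$ further operations.
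\item A call of Algorithm \ref{alg:block} on a matrix of order $d$ has at most $b$ rounds. In one round, the values $N(S_t,\theta_i)$, the sketched steps and the Schur complements take $\Oh(d^\omega\log n)$ operations. The number of singular values that are at least $\tau$ is found by Descartes' rule of signs from the characteristic polynomial of $S_t^TS_t-\tau^2\Id$. This polynomial takes $\Oh(d^\omega\log d)$ operations \cite{KG}.
\item In a balanced step $h_i/s\le d/s\le b$. By Lemma \ref{lem:select}, the step takes $d^\omega(b\log n)^{\Oh(1)}$ operations. Hence a whole call takes $\Oh(d^\omega(b\log n)^{C_2})$ operations for an absolute constant $C_2$.
\item The orders of the blocks at one level of the recursion sum to at most $k$, and there are $\Oh(\log n)$ levels. Since $b^{C_2}=\Oh(k^\varepsilon)$, line 2 takes $\Oh(k^{\omega+\varepsilon}\log^{C_2+1}n)$ operations.
\item The products in line 3 take $\Oh(nk^{\omega-1}\log n)$ operations.
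\end{enumerate}
The total is $\Oh((\nnz(A)+nk^{\omega-1+\varepsilon})\log^Cn)$, which is \eqref{eq:cost}. For a nonsingular matrix of order $n$, running the algorithm with $k=n$ and with $\varepsilon/2$ in place of a fixed $\varepsilon$ gives the full decomposition in $\Oh(n^{\omega+\varepsilon})$ operations, with a constant that depends on $\varepsilon$.

\section*{Conclusion}

Row and column interchanges that make the growth of Gaussian elimination polynomial can be found, for every matrix, in essentially the time of one matrix multiplication. The same pivot order gives low-rank approximations at all ranks, and its first $k$ steps are computed in input sparsity time up to logarithmic factors.

The exponent in the general growth bound is far too large to be of practical use, and no numerical experiments are reported. For orthogonal matrices, Theorem \ref{thm:orth} gives $\E\|S_t\|_F^2\le(t+1)(n-t)$ at the cost of partial pivoting. It would be useful to find an equally simple rule for general matrices. We also do not know whether the same running time can be reached deterministically, or with row interchanges alone.

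\end{document}
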